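\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{algorithm}{Algorithm}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\F}{\mathcal F}
\newcommand{\cH}{\mathcal H}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\ind}{\mathbf 1}
\DeclareMathOperator{\kl}{kl}

\title{A Short Proof of the Minimax Bounds for\\ Selection against an Adaptive Opponent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A player who tests strategies against a learning opponent may wear out the strategy it hopes to use. Lyu and Xu recently determined, up to logarithmic factors, how many test games are needed to choose a strategy that still meets a target afterwards. The cost of verifying a strategy is of order $1/\varepsilon$ in the error tolerance, and their proof that it cannot be reduced uses a Snell envelope and a quadratic potential. We replace that argument by a single maximal inequality. The opponent lowers the value when a likelihood ratio first reaches a given level. Against this opponent, validity is Ville's inequality with an extra factor $\varepsilon$, and integrating over the level gives the bound. One family of environments then yields all the lower bounds, with constants at least eight times larger. We also shorten the analysis of their procedures, SPAR and Screen-then-SPAR, by comparing the outcomes path by path with independent coin flips. The procedures and hypotheses are unchanged, and no constant is weakened.
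\end{abstract}

\section{Introduction}

Testing a strategy against an opponent informs both sides. The player finds out whether the strategy wins, and the opponent finds out what to defend against. Lyu and Xu \cite{LX} model this as a selection problem. A player tries $K$ strategies in practice games, stops at a time $\tau$, and names a strategy $\hat J$ or abstains ($\hat J=\varnothing$). The choice is judged by its \emph{value} $V_\tau(\hat J)$, the chance that it wins one more game after the opponent has reacted to all the practice.

\begin{definition}[Validity and success \cite{LX}]
Fix a target $q\in(1/2,1)$ and a tolerance $\varepsilon$. A selection made at a finite time $\tau$ is \emph{correct} if $V_\tau(\hat J)\ge q$ and \emph{incorrect} otherwise. On a given class of opponents, we call a procedure \emph{$\varepsilon$-valid} if its probability of an incorrect selection never exceeds $\varepsilon$, and \emph{$(N,\varepsilon)$-successful} if its probability of a correct selection with $\tau\le N$ is always at least $1-\varepsilon$.
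\end{definition}

Validity is required against all opponents whose repairs persist. Success is required when, in addition, some strategy starts $\Delta$ above the target, and a game lowers values by at most $\lambda$ and only within a group of at most $K_{\max}$ strategies. Put $B=q(1-q)/\Delta^2$ and $\Lambda=\log(K/\varepsilon)+\log\log B$. The main result of \cite{LX} is that one procedure, which knows neither $\Delta$, $\lambda$ nor the groups, meets both requirements when
\begin{equation}\label{eq:intro}
N\gtrsim B\Bigl(K\Lambda+\frac1\varepsilon\Bigr)
\qquad\text{and}\qquad
\frac\Delta\lambda\gtrsim B\Bigl(K_{\max}\Lambda+\frac1\varepsilon\Bigr),
\end{equation}
and that both conditions are necessary with $\log(1/\varepsilon)$ in place of $\Lambda$. The term $1/\varepsilon$ has no counterpart in stationary testing, and its necessity is the hardest step of their proof. Our starting point is the question
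\begin{equation}\tag{Q}\label{eq:Q}
\textit{Which explicit opponents force the cost $1/\varepsilon$?}
\end{equation}

\subsection{Main results and ideas}

We give self-contained proofs of Theorems 3.2, 4.1 and 4.2 of \cite{LX}, which together make up the result above. They appear here as Theorems \ref{thm:single}, \ref{thm:search} and \ref{thm:lower}.

The answer to \eqref{eq:Q} is an opponent who runs a likelihood-ratio test. Let $M_n$ be the likelihood ratio of an environment with a good strategy against an environment $\PP_0$ in which all values lie just below $q$. The opponent follows the good environment until $M_n\ge x$ and then switches to $\PP_0$. This freezes the likelihood ratio at $x$ or more and makes every later selection incorrect. Hence a valid procedure obeys
\begin{equation}\label{eq:intro-ville}
\PP_0\{\text{a selection is made and }M_\tau\ge x\}\le\varepsilon/x .
\end{equation}
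The integral of the left side over $x$ is the probability of selecting in the good environment. By \eqref{eq:intro-ville}, each unit of $\log x$ contributes at most $\varepsilon$ to it. So $\log M_\tau$ must reach order $1/\varepsilon$, which takes order $B/\varepsilon$ games.

\paragraph{Comparison with the original lower bounds.}
In \cite[Appendix C.3]{LX}, the remaining selection probability is projected onto the public history, dominated by its Snell envelope, truncated, and controlled by the drift of a quadratic potential. Inequality \eqref{eq:intro-ville} replaces all four steps. That paper also builds separate environments for the search and verification terms in each of the two conditions of \eqref{eq:intro}. We use one family, in which the good value decays to the null value and stays there. The condition on $N$ and the condition on $\Delta/\lambda$ are then two ways of counting the games that carry information.

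\paragraph{Comparison with the original upper bounds.}
Here we keep the outline of \cite{LX}: validity comes from the excess accumulated after the first drop, the excess dominates the log-likelihood ratio, and the search can fail in three ways. The execution is shorter. One coupling replaces the conditional Chernoff lemma, the induction behind the choice of the cap, and the truncation of outcomes. Writing the log-likelihood ratio as a difference of two divergences removes the lemma on its critical mean. A single verification length serves all stages.

\subsection{Related work}

We know of no other proof of these theorems. The model, both procedures, and the idea of testing validity against a drop at a stopping time are due to \cite{LX}. Our other tools are classical.
\begin{itemize}
\item \textbf{Maximal inequalities.} Stopping a likelihood ratio at a level is the proof of Ville's inequality \cite{Ville}. Integrating a $1/x$ tail to obtain a logarithm is familiar from Doob's $L\log L$ inequality \cite{Doob}. Dawid et al.\ \cite{Dawid} mix bettors who stop at different levels in order to retain evidence. In our argument the opponent does the stopping.
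\item \textbf{Change of measure in bandits.} For the term $K\log(1/\varepsilon)$ we use the standard data-processing argument \cite{KCG,GMS}, as does \cite{LX}.
\item \textbf{Coupling with uniform variables.} Our coupling is the randomized probability integral transform \cite{Brockwell,KV}. Lyu and Xu use such a coupling for a baseline method, and they note in their numerical appendix that the schedule of screens is deterministic \cite[Appendices D.2 and D.4]{LX}. We base the upper bounds on these two facts.
\end{itemize}

\paragraph{Notation.} Logarithms are natural, $[x]_+=\max\{x,0\}$, and $\EE[X;D]=\EE[X\ind_D]$. The divergence of Bernoulli$(a)$ from Bernoulli$(b)$ is $\kl(a,b)$, and $v=q(1-q)$.

\paragraph{Organization.} Section \ref{sec:model} recalls the model. Sections \ref{sec:single} and \ref{sec:search} state the procedures and theorems, and Section \ref{sec:discussion} comments on scope. Appendices \ref{app:upper} and \ref{app:lower} prove the upper and lower bounds. They share only the elementary estimate \eqref{eq:kl} and can be read in either order.

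\section{Problem formulation}\label{sec:model}

\subsection{The experiment}

In game $n$ the player uses a strategy $A_n\in[K]=\{1,\dots,K\}$. It receives an observation $O_n$, which records $A_n$, the outcome $Z_n\in\{0,1\}$, and possibly more. An \emph{environment} assigns a law for the next observation to each history $O_{1:n}=(O_1,\dots,O_n)$ and each strategy $j$. The mean outcome under that law is the value $V_n(j)$.

A \emph{procedure} has a random seed, which the environment does not see. Let $\F_n$ be generated by the seed and $O_{1:n}$. Then $A_{n+1}$ is $\F_n$-measurable, $\tau$ is a stopping time, $\hat J$ is $\F_\tau$-measurable, and
\[
\EE[Z_{n+1}\mid\F_n]=V_n(A_{n+1}).
\]
By convention, play continues with strategy $1$ after $\tau$.

The lower bounds concern the two-round \emph{route game} of \cite{LX}. The player picks one of $K$ routes and wins if the opponent then leaves it open. In this game $O_n=(A_n,Z_n)$, and any choice of the values as functions of the history is an environment. The case $K=1$ is called the outcome-only experiment.

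\subsection{Classes of environments}

Let $\cG$ be a partition of $[K]$ into groups. Write $G(j)$ for the group of $j$ and $K_{\max}$ for the largest group size. The following conditions are to hold almost surely under every procedure.

\begin{assumption}[Persistence]\label{ass:persist}
If $t<s$, $V_t(j)<q$ and $A_{t+1}=\dots=A_s=j$, then $V_s(j)\le q$.
\end{assumption}

\begin{assumption}[Margin and rate]\label{ass:rate}
Some strategy has $V_0(j)\ge q+\Delta$, and $V_n(j)\ge V_{n-1}(j)-\lambda\ind\{A_n\in G(j)\}$ for all $n\ge1$ and all $j$.
\end{assumption}

The class $\cE_q$ is defined by Assumption \ref{ass:persist}, and its subclass $\cE_q(\Delta,\lambda,\cG)$ by both assumptions. We omit $\cG$ when $K=1$. An environment whose values never increase lies in $\cE_q$.

\subsection{The minimax budget}

Let $N^\star$ be the least $N$ for which some procedure is both $\varepsilon$-valid on $\cE_q$ and $(N,\varepsilon)$-successful on $\cE_q(\Delta,\lambda,\cG)$, or $\infty$ if there is none. As in \cite{LX}, all the theorems assume
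\[
\tfrac12<q<1,\qquad 0<\Delta\le\frac{1-q}{8},\qquad 0<\varepsilon\le\frac1{16},\qquad\lambda\ge0,
\]
and $\Delta/0=\infty$. In this range $B=v/\Delta^2>64$, $\log B>4$ and $\Lambda>4$.

\section{Single-strategy verification}\label{sec:single}

Given a tilt $0<\delta<1-q$, let $g(y)=1+\delta(y-q)/v$. For a cap $\kappa>0$ and outcomes $Y_1,Y_2,\dots$, define the capital $R_t$ and the accumulated excess $S_t$ by $R_0=\kappa$, $S_0=0$ and
\begin{equation}\label{eq:update}
R_t=\min\{\kappa,R_{t-1}g(Y_t)\},\qquad S_t=S_{t-1}+[R_{t-1}g(Y_t)-\kappa]_+ .
\end{equation}
Let $\bar S_t$ be the expectation of $S_t$ when $\kappa=1$ and the outcomes are independent Bernoulli$(q)$. For a horizon $L\ge1$, set
\begin{equation}\label{eq:cap}
\kappa_L=\frac{\varepsilon}{\delta/q+\bar S_{L-1}+10^{-10}} .
\end{equation}

\begin{algorithm}[SPAR \cite{LX}]\label{alg:spar}
The inputs are a strategy $j$, a tilt $\delta$ and a horizon $L$. Draw a private, independent $U\sim\mathrm{Unif}[0,1]$. Play $j$ repeatedly, applying \eqref{eq:update} with $\kappa=\kappa_L$ to its outcomes. Select $j$ at the first $t\in\{1,\dots,L\}$ with $S_t\ge U$. If there is none, abstain after $L$ games.
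\end{algorithm}

\begin{theorem}[One candidate]\label{thm:single}
Let $K=1$.
\begin{enumerate}[label=(\alph*)]
\item SPAR with $\delta=\Delta/4$ and $L=\lceil32B/(q\varepsilon)\rceil$ is $\varepsilon$-valid on $\cE_q$. When $\Delta/\lambda\ge130B/\varepsilon$, it is $(L,\varepsilon)$-successful on $\cE_q(\Delta,\lambda)$, and $N^\star\le L\le65B/\varepsilon$.
\item In the outcome-only experiment, $N^\star\ge B/(2\varepsilon)$, and $N^\star$ is infinite unless $\Delta/\lambda\ge B/(2\varepsilon)$.
\end{enumerate}
\end{theorem}

The proofs are in Appendices \ref{app:success} and \ref{app:combine}. In \cite{LX}, part (b) has $16$ in place of $2$.

\section{Adaptive selection for multiple strategies}\label{sec:search}

\subsection{The Screen-then-SPAR procedure}

Stage $l\ge0$ of the search has parameters
\[
m_l=2^{l+1},\qquad x_l=\log\frac{8K(l+1)(l+2)}{\varepsilon},\qquad\delta_l=\sqrt{\frac{vx_l}{32m_l}} .
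\]

\begin{algorithm}[Screen-then-SPAR \cite{LX}]\label{alg:search}
Go through the stages $l=0,\dots,\lfloor\log_2N\rfloor$ that have $\delta_l<1-q$. Within a stage, consider a screen for each of $j=1,\dots,K$ as follows, where $n$ is the number of games played so far.
\begin{enumerate}
\item Put $L=N-n-m_l$. If $L<1$, stop and abstain.
\item Call the screen \emph{strict} if $L\kappa_L\delta_l/q\ge1-\varepsilon$, where $\kappa_L$ uses the tilt $\delta_l$. If it is strict and $m_l\kl(1,q+\delta_l)<x_l$, omit it.
\item Otherwise play $j$ for $m_l$ games, with mean outcome $\bar Z$. To pass, the screen needs $\bar Z\ge q+\delta_l$. A strict screen also needs $m_l\kl(\bar Z,q+\delta_l)\ge x_l$.
\item If the screen passes, run SPAR with inputs $j,\delta_l,L$ and stop with its decision.
\end{enumerate}
Abstain if the stages run out.
\end{algorithm}

\subsection{Upper bounds}

\begin{theorem}[Search]\label{thm:search}
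\leavevmode
\begin{enumerate}[label=(\alph*)]
\item Algorithm \ref{alg:search} uses at most $N$ games and is $\varepsilon$-valid on $\cE_q$.
\item It is $(N,\varepsilon)$-successful on $\cE_q(\Delta,\lambda,\cG)$ whenever
\begin{equation}\label{eq:conditions}
N\ge8000\,B\Bigl(K\Lambda+\frac1\varepsilon\Bigr)
\qquad\text{and}\qquad
\frac\Delta\lambda\ge10^6B\Bigl(K_{\max}\Lambda+\frac1\varepsilon\Bigr).
\end{equation}
\end{enumerate}
\end{theorem}

The proofs are in Appendices \ref{app:validity} and \ref{app:search}. In \cite{LX}, both constants are $10^6$.

\subsection{Lower bounds}

\begin{theorem}[Lower bounds]\label{thm:lower}
In the route game, for every partition $\cG$,
\[
N^\star\ge\frac B3\Bigl(K\log\frac1\varepsilon+\frac1\varepsilon\Bigr),
\qquad\text{and $N^\star$ is infinite unless}\qquad
\frac\Delta\lambda\ge\frac B3\Bigl(K_{\max}\log\frac1\varepsilon+\frac1\varepsilon\Bigr).
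\]
\end{theorem}

The proof is in Appendix \ref{app:lower}. In \cite{LX}, the denominator is $32$.

\subsection{Bounded outcomes}

The extension in \cite[Proposition 4.3]{LX} also follows; see Appendix \ref{app:bounded}.

\begin{proposition}\label{prop:bounded}
The three theorems remain true when outcomes may take any value in $[0,1]$.
\end{proposition}

\section{Discussion}\label{sec:discussion}

The opponents in our lower bound do not depend on the procedure. Each is specified by a strategy, a null value and a level for the likelihood ratio. Thus the cost $1/\varepsilon$ is already incurred by guarding against a small explicit part of $\cE_q$. When $\lambda=0$, the proof uses success only in stationary environments, so the cost is paid even if the actual opponent never adapts.

We do not reprove two side results of \cite{LX}, namely the necessity of private randomization (Proposition 3.1) and the risk bound for an arbitrary budget (Proposition C.4). Neither is used here. The gap between $\Lambda$ and $\log(1/\varepsilon)$ is left as it was.

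\appendix

\section{Proofs of the upper bounds}\label{app:upper}

\subsection{Bernoulli bounds and a coupling}

We have $\kl(a,b)=\int_a^b\frac{u-a}{u(1-u)}\,du$. The denominator is at most $v$ on $[q,1]$ and at least $4v/5$ on $[q,q+(1-q)/5]$. Hence, for $a,b\in[q,1)$,
\begin{equation}\label{eq:kl}
\kl(a,b)\ge\frac{(a-b)^2}{2v},
\qquad\text{and}\qquad
\kl(a,b)\le\frac{5(a-b)^2}{8v}\quad\text{if }a,b\le q+\frac{1-q}5 .
\end{equation}
Let $\bar X$ be the mean of $m$ independent Bernoulli$(p)$ variables. Chernoff's bound \cite[Theorem 1]{Hoeffding} says that $e^{-m\kl(y,p)}$ bounds $\PP\{\bar X\ge y\}$ for $y\ge p$ and $\PP\{\bar X\le y\}$ for $y\le p$. Since $\kl(\cdot,p)$ increases on $[p,1]$, this and \eqref{eq:kl} give
\begin{equation}\label{eq:chernoff}
\PP\{\bar X\ge p,\ m\kl(\bar X,p)\ge x\}\le e^{-x},
\qquad
\PP\{\bar X<y\}\le e^{-m(p-y)^2/(2v)}\quad(q\le y\le p<1).
\end{equation}

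In both algorithms, $U$ affects only the time at which the final run of games is cut off. We may therefore let SPAR play all $L$ games, draw $U$ independently of them, and read off $\tau$ and $\hat J$ afterwards. The uncut play is itself a procedure, so the assumptions on the environment apply to it.

Let $\pi_n=V_{n-1}(A_n)$ be the win probability in game $n$. Take further independent variables $\xi_n\sim\mathrm{Unif}(0,1)$, and let $\cH_n=\sigma(O_{1:n},\xi_{1:n})$. Put $W_n=\xi_n\pi_n$ if game $n$ is won and $W_n=\pi_n+\xi_n(1-\pi_n)$ if it is lost. Then $W_n$ is uniform given $\cH_{n-1}$, and $Z_n=\ind\{W_n\le\pi_n\}$ almost surely. Define the \emph{coins} $X_n(p)=\ind\{W_n\le p\}$. Given $\cH_n$, the coins $X_{n+1}(p),X_{n+2}(p),\dots$ are independent Bernoulli$(p)$, and
\begin{equation}\label{eq:coupling}
Z_n\le X_n(p)\ \text{ if }\pi_n\le p,\qquad Z_n\ge X_n(p)\ \text{ if }\pi_n\ge p .
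\end{equation}

\subsection{Validity and the proof of Theorem \ref{thm:search}(a)}\label{app:validity}

Algorithm \ref{alg:search} uses at most $N$ games by its choice of $L$. The next lemma gives the rest.

\begin{lemma}[Validity]\label{lem:valid}
Both algorithms are $\varepsilon$-valid on $\cE_q$.
\end{lemma}

\begin{proof}
Only SPAR selects, and it is run at most once. Condition on the history up to its start, which fixes $j$, $\delta$, $L$ and $\kappa=\kappa_L$, and count games from there. Let $\theta$ be the first $t\in\{1,\dots,L\}$ with $V_t(j)<q$, or $\infty$ if there is none. Almost surely, an incorrect selection requires $\theta\le L$ and $S_{\theta-1}<U\le S_L$. Its probability is thus at most $\EE[S_L-S_{\theta-1};\,\theta\le L]$.

Condition on $\cH_u$ on the event $\{\theta=u\}$, where $u\le L$. Since $g\le1+\delta/q$, we have $S_u-S_{u-1}\le\kappa\delta/q$. By \eqref{eq:update}, the later excess $S_L-S_u$ is a nondecreasing function of $R_u$ and of $Y_{u+1},\dots,Y_L$. Now $R_u\le\kappa$, and $Y_t\le X_t(q)$ for $t>u$ by Assumption \ref{ass:persist} and \eqref{eq:coupling}. So $S_L-S_u$ has conditional mean at most $\kappa\bar S_{L-u}\le\kappa\bar S_{L-1}$. The total is at most $\kappa(\delta/q+\bar S_{L-1})\le\varepsilon$.
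\end{proof}

\subsection{Success and the proof of Theorem \ref{thm:single}(a)}\label{app:success}

The increments of $R_t+S_t$ are $R_{t-1}(g(Y_t)-1)$, so this sum is a martingale when the outcomes have conditional mean $q$. In particular $\bar S_t\le1$, and \eqref{eq:cap} gives
\begin{equation}\label{eq:capbound}
\kappa_L\ge\frac\varepsilon3\ \text{ always},\qquad\kappa_L\ge\frac{4\varepsilon}5\ \text{ if }\delta\le\frac{1-q}5 .
\end{equation}

\begin{lemma}[Success]\label{lem:select}
Let $T\le L$ and $a>0$ satisfy $\max\{\delta,a\delta\}\le(1-q)/5$ and
\[
T\delta^2\,[4a^2-5(1-a)^2]\ge10v/\varepsilon .
\]
If $Y_1,\dots,Y_T$ have mean at least $q+a\delta$, then SPAR selects within $T$ games.
\end{lemma}

\begin{proof}
For $z\ge0$ we have $\min\{\kappa,z\}\,e^{[z-\kappa]_+/\kappa}\ge z$. By induction, $R_Te^{S_T/\kappa}\ge\kappa\prod_{t\le T}g(Y_t)$. Put $y=q+a\delta$. Using $R_T\le\kappa$, then $g(1)>g(0)$, and then \eqref{eq:kl}, we obtain
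\begin{align*}
\frac{S_T}\kappa\ge\sum_{t\le T}\log g(Y_t)
&\ge T\,[y\log g(1)+(1-y)\log g(0)]\\
&=T\,[\kl(y,q)-\kl(y,q+\delta)]
\ge\frac{T\delta^2[4a^2-5(1-a)^2]}{8v}\ge\frac5{4\varepsilon}.
\end{align*}
By \eqref{eq:capbound}, $S_T\ge1\ge U$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:single}(a)]
Validity is Lemma \ref{lem:valid}. We have $L\le64B/\varepsilon+1\le65B/\varepsilon$, so $\lambda L\le\Delta/2$ and the value stays at least $q+2\delta$ through game $L$. Thus any selection is correct. Since $L\delta^2\ge2v/\varepsilon$, Lemma \ref{lem:select} applies with $T=L$ and $a=5/4$, for which the bracket is $95/16>5$. By \eqref{eq:coupling}, SPAR can fail only if the coins $X_t(q+2\delta)$, $t\le L$, have mean below $q+5\delta/4$. By \eqref{eq:chernoff}, this has probability at most $e^{-9/(16\varepsilon)}$, which is below $\varepsilon$ because $\varepsilon\log(1/\varepsilon)\le1/e$.
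\end{proof}

\subsection{Proof of Theorem \ref{thm:search}(b)}\label{app:search}

\emph{Step 1: Choice of a stage.} Let $l$ be the first index with $\delta_l\le\Delta/17.5$. Since $\delta_0^2=vx_0/64>\Delta^2$ and $\delta_{s+1}\ge\delta_s/\sqrt2$, we have $\delta_s>\Delta/25$ for all $s\le l$.

Put $\mu=m_l/B=x_l\Delta^2/(32\delta_l^2)$, so that $2\le\mu\le20x_l$. As $\log B>4$, we have $l+1=\log_2\mu+\log_2B\le\mu\log B$. Hence $x_l\le\log[16K(l+1)^2/\varepsilon]\le2\Lambda+2\log\mu$. Using $\log\mu\le\mu/80+4\le\mu/80+\Lambda$, we get $\mu\le80\Lambda+\mu/2$, that is, $m_l\le160B\Lambda$.

Let $T=\lceil7500B/\varepsilon\rceil$. By \eqref{eq:conditions} and $10^6=125\cdot8000$, for all $s\le l$,
\begin{equation}\label{eq:stage}
T\delta_s^2\ge\frac{12v}\varepsilon,\qquad
2Km_l+T\le N,\qquad
\lambda(2K_{\max}m_l+T)\le\frac\Delta{125}<\frac{\delta_s}5 .
\end{equation}

\emph{Step 2: The list of screens.} Until a screen passes, the algorithm's choices do not depend on the data. List the screens of stages $s\le l$ that it would play if all screens failed. Each occupies a deterministic block of games.

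These stages give each strategy fewer than $2m_l$ games. By \eqref{eq:stage}, they all lie within the loop, and every screen considered in them has $L\ge T$. Every such screen is strict, because \eqref{eq:capbound} and \eqref{eq:stage} give $L\kappa_L\delta_s/q\ge4(1-q)/\delta_s>1$. A listed screen was not omitted, so
\[
\frac{32\delta_s^2}v=\frac{x_s}{m_s}\le\kl(1,q+\delta_s)\le\log\frac1q\le\frac{1-q}q,
\qquad\text{whence}\qquad\delta_s\le\frac{1-q}5 .
\]
At stage $l$, \eqref{eq:kl} gives $m_l\kl(q+9\delta_l,q+\delta_l)\ge32m_l\delta_l^2/v=x_l$. So no screen of that stage is omitted, and a mean of at least $q+9\delta_l$ passes.

\emph{Step 3: Three unlikely events.} Fix $j^\star$ with $V_0(j^\star)\ge q+\Delta$, and consider the following events.
\begin{enumerate}[label=(\roman*)]
\item For some listed screen, of stage $s$, the coins $X_n(q+\delta_s)$ in its block would pass its test.
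\item The coins $X_n(q+17\delta_l)$ in the block of $j^\star$ at stage $l$ have mean below $q+9\delta_l$.
\item A listed screen, of stage $s$, is played and passes, and the $T$ coins $X_n(q+4\delta_s/5)$ that follow its block have mean below $q+5\delta_s/8$.
\end{enumerate}
By \eqref{eq:chernoff}, the first two have total probability at most
\[
\sum_{s\le l}Ke^{-x_s}+e^{-x_l}\le\frac\varepsilon8\Bigl(1-\frac1{l+2}\Bigr)+\frac{\varepsilon}{8(l+2)}=\frac\varepsilon8 .
\]
At most one screen passes, and this is known at the end of its block. Conditioning there, \eqref{eq:chernoff} and \eqref{eq:stage} bound the probability of (iii) by $e^{-c/\varepsilon}$ with $c=6(7/40)^2$. This is at most $7\varepsilon/8$, since $ue^{-cu}$ decreases for $u\ge16$ and $16e^{-2.94}<0.85$.

\emph{Step 4: Success outside these events.} Suppose that none of (i)--(iii) occurs. If the stage-$l$ screen of $j^\star$ is reached, then by Assumption \ref{ass:rate} and \eqref{eq:stage} its value is at least $q+\Delta-\Delta/125\ge q+17\delta_l$ throughout that screen. As (ii) fails, \eqref{eq:coupling} shows that it passes. So some listed screen passes, say that of strategy $j$ at stage $s$.

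As (i) fails, \eqref{eq:coupling} shows that $\pi_n>q+\delta_s$ in some game of this screen. By \eqref{eq:stage}, the value of $j$ then stays above $q+4\delta_s/5$ until $T$ games after the screen ends. As (iii) fails, the first $T$ outcomes in SPAR have mean at least $q+5\delta_s/8$. Lemma \ref{lem:select} applies with $a=5/8$, since the bracket is $55/64>10/12$. Hence SPAR selects $j$ within these $T$ games, and the selection is correct. \qed

\subsection{Outcomes in \texorpdfstring{$[0,1]$}{[0,1]}}\label{app:bounded}

\begin{proof}[Proof of Proposition \ref{prop:bounded}]
The lower bounds are unaffected, since binary outcomes are a special case. For the upper bounds, redefine the coins for $0<p<1$ as
\[
X_n(p)=\frac p{\pi_n}Z_n\ \text{ if }\pi_n\ge p,\qquad
X_n(p)=1-\frac{1-p}{1-\pi_n}(1-Z_n)\ \text{ if }\pi_n<p .
\]
They satisfy \eqref{eq:coupling}, lie in $[0,1]$, and have mean $p$ given $\cH_{n-1}$. Consider a function of consecutive coins that is convex in each coin separately. Replace the coins by independent Bernoulli$(p)$ variables, one at a time from last to first. No replacement lowers the expectation, because a convex function lies below its chord.

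Independence was used twice. Chernoff's bound needs only an upper bound on $\EE\exp(t\sum X_n)$ for real $t$, which the replacement provides. Lemma \ref{lem:valid} needs $\EE S_k\le\kappa\bar S_k$ when \eqref{eq:update} is driven by $k$ coins of mean $q$. This also follows, because $\EE S_k=\kappa-\EE R_k$ by the martingale property, and $R_k=\kappa\min_{0\le u\le k}\prod_{u<t\le k}g(X_t)$ is concave in each coin. Finally, Lemma \ref{lem:select} still holds, since $\log g(y)\ge y\log g(1)+(1-y)\log g(0)$ on $[0,1]$.
\end{proof}

\section{Proofs of the lower bounds}\label{app:lower}

In the route game, fix a procedure that is $\varepsilon$-valid on $\cE_q$ and $(N,\varepsilon)$-successful on $\cE_q(\Delta,\lambda,\cG)$. Forcing it to abstain if it has not stopped by time $N$ preserves both properties, so assume $\tau\le N$. Let $D=\{\hat J\ne\varnothing\}$ and $h=\lfloor\Delta/\lambda\rfloor+1$, with $h=\infty$ if $\lambda=0$.

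\subsection{One family of environments}

Fix $r\in(0,q)$, taking $r\ge q+\Delta-\lambda h$ if $\lambda>0$. This is possible because $\lambda h>\Delta$, and we will let $r\uparrow q$. Under $\PP_0$, all values equal $r$ at all times. Under $\PP_j$, for $j\in[K]$, the values are
\[
V^j_n(j)=\max\bigl\{r,\ q+\Delta-\lambda\,\#\{t\le n:A_t\in G(j)\}\bigr\},\qquad V^j_n(i)=r\quad(i\ne j).
\]
The first environment lies in $\cE_q$ and the others in $\cE_q(\Delta,\lambda,\cG)$. Therefore
\begin{equation}\label{eq:levels}
\PP_0(D)\le\varepsilon,\qquad\PP_j(D)\ge1-\varepsilon .
\end{equation}

Given the seed, the actions are functions of the earlier outcomes, and the probability of an outcome sequence is a product of Bernoulli probabilities. Writing $f_p(z)=p^z(1-p)^{1-z}$, the density of $\PP_j$ with respect to $\PP_0$ on $\F_n$ is thus
\begin{equation}\label{eq:density}
M^j_n=\prod_{t=1}^n\frac{f_{p_t}(Z_t)}{f_r(Z_t)},\qquad p_t=V^j_{t-1}(A_t)\in[r,q+\Delta].
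\end{equation}
It is a function of the public history alone. Splitting over the values of $\tau$ shows that $M^j_\tau$ is the density on $\F_\tau$.

Call game $t$ \emph{informative for $j$} if $p_t>r$, and let $C^j_n$ count such games up to time $n$. Such a game uses strategy $j$ and is one of the first $h$ games played in $G(j)$. Hence, on every path,
\begin{equation}\label{eq:count}
\sum_{j\in[K]}C^j_\tau\le N,\qquad\sum_{j\in G}C^j_\tau\le h\quad\text{for each }G\in\cG .
\end{equation}

\subsection{The cost of the search}

\begin{lemma}\label{lem:search}
$N\ge BK\log(1/\varepsilon)$ and $h\ge BK_{\max}\log(1/\varepsilon)$.
\end{lemma}

\begin{proof}
Under $\PP_0$, the increment of $-\log M^j$ in game $t$ has conditional mean $\kl(r,p_t)$. This is at most $\kl(r,q+\Delta)$ in an informative game and zero otherwise. The data-processing inequality for the event $D$, together with \eqref{eq:levels}, gives
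\[
\kl(r,q+\Delta)\,\EE_0C^j_\tau\ge\EE_0[-\log M^j_\tau]\ge\kl(\varepsilon,1-\varepsilon)
=(1-2\varepsilon)\log\frac{1-\varepsilon}\varepsilon\ge\frac58\log\frac1\varepsilon .
\]
The last step uses $1-2\varepsilon\ge7/8$ and $1-\varepsilon\ge\varepsilon^{1/4}$. Sum over $j\in[K]$, or over a largest group, and apply \eqref{eq:count}. Then let $r\uparrow q$ and use $\kl(q,q+\Delta)\le5/(8B)$ from \eqref{eq:kl}.
\end{proof}

\subsection{The cost of verification}

Fix any $j$, and write $M=M^j$ and $C=C^j$.

\begin{lemma}[Maximal inequality]\label{lem:ville}
For every $x\ge1$, $\PP_0(D\cap\{M_\tau\ge x\})\le\varepsilon/x$.
\end{lemma}

\begin{proof}
Let $\theta$ be the first $n\ge0$ with $M_n\ge x$. It is determined by the public history. So there is an environment $\PP'$ whose values are $V^j_n$ for $n<\theta$ and are all equal to $r$ for $n\ge\theta$. Its values never increase, so it lies in $\cE_q$. As in \eqref{eq:density}, its density with respect to $\PP_0$ on $\F_\tau$ is $M_{\min\{\tau,\theta\}}$. Under $\PP'$, every selection with $\tau\ge\theta$ is incorrect. By validity,
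\[
\varepsilon\ge\PP'(D\cap\{\theta\le\tau\})=\EE_0[M_\theta;\,D\cap\{\theta\le\tau\}]\ge x\,\PP_0(D\cap\{M_\tau\ge x\}).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:verify}
$\min\{N,h\}\ge5B/(8\varepsilon)$.
\end{lemma}

\begin{proof}
Put $m=\min\{N,h\}$ and $\chi=(q+\Delta-r)^2/[r(1-r)]$. Under $\PP_0$, the factor for game $t$ in \eqref{eq:density} has conditional second moment $1+(p_t-r)^2/[r(1-r)]$. This is at most $e^\chi$ in an informative game and equals $1$ otherwise. So $M_t^2e^{-\chi C_t}$ is a supermartingale, and $C_\tau\le m$ gives $\EE_0M_\tau^2\le e^{m\chi}$.

Let $b=e^{m\chi}/\varepsilon$. In the integral below, use \eqref{eq:levels} on $[0,1]$, Lemma \ref{lem:ville} on $[1,b]$, and Markov's inequality for $M_\tau^2$ beyond $b$:
\begin{align*}
1-\varepsilon\le\PP_j(D)=\EE_0[M_\tau;D]
&=\int_0^\infty\PP_0(D\cap\{M_\tau\ge x\})\,dx\\
&\le\varepsilon+\int_1^b\frac\varepsilon x\,dx+\int_b^\infty\frac{e^{m\chi}}{x^2}\,dx
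=\varepsilon\Bigl(2+\log\frac1\varepsilon+m\chi\Bigr).
\end{align*}
As $r\uparrow q$ we have $\chi\to1/B$. Hence
\[
\frac mB\ge\frac1\varepsilon-3-\log\frac1\varepsilon\ge\frac5{8\varepsilon},
\]
because $3+\log u\le3u/8$ for $u\ge16$.
\end{proof}

\subsection{Proofs of Theorem \ref{thm:lower} and Theorem \ref{thm:single}(b)}\label{app:combine}

Lemma \ref{lem:verify} gives $h>640$, so $\Delta/\lambda\ge h-1\ge0.9h$. The same lemma then shows that $N$ and $\Delta/\lambda$ are both at least $B/(2\varepsilon)$. For $K=1$ this is Theorem \ref{thm:single}(b). Adding Lemma \ref{lem:search} to $8/5$ times Lemma \ref{lem:verify} gives
\[
B\Bigl(K\log\frac1\varepsilon+\frac1\varepsilon\Bigr)\le\frac{13}5N\le3N,
\qquad
B\Bigl(K_{\max}\log\frac1\varepsilon+\frac1\varepsilon\Bigr)\le\frac{13}5h\le\frac{3\Delta}\lambda ,
\]
which is Theorem \ref{thm:lower}. \qed

\end{document}
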